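# Robust pricing of hindsight: the cost of jumps for the best rebalanced portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We price the option that pays the wealth of the best long-only constant rebalanced portfolio in hindsight, assuming only that the realized quadratic variation of log returns is at most $q^2$. The number of trading periods is unrestricted and prices may jump. With one stock and a bond, the Black–Scholes price is known to be $1+q/\sqrt{2\pi}$. We show that the super-replication price is asymptotic to $\sqrt{2/\pi}\,q\ln q$ as $q\to\infty$, so jumps raise the price by an unbounded factor. We also give a closed-form bound for one stock that holds for every $q$. For any fixed number $d$ of stocks, and any norm on return vectors, the price is asymptotic to an explicit constant times $(q\ln q)^d$. An integral test determines the additional cost of not knowing $q$ in advance.

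*JEL classification:* C73; D81; G11; G13

*Keywords:* Regret minimization; Universal portfolios; Quadratic variation; Jumps; Arbitrage bounds

## 1. Introduction

DeMarzo, Kremer and Mansour (2016) showed that a bound on realized quadratic variation is enough to bound the price of a call, even when prices jump. Their argument compares a trading strategy with buying and holding the stock or the bond. These two benchmarks correspond to the pure actions of a repeated game.

When payoffs add, a fixed mixed action never earns more than the best pure action. When returns compound, a portfolio rebalanced to fixed weights can earn far more than any of its components. The claim on the best such portfolio is the *hindsight option* of Ordentlich and Cover (1998). DeMarzo et al. remark (footnote 10) that results on this claim do not price standard options. We ask the reverse question: what does the hindsight option cost under their assumption?

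Their results suggest that jumps should cost a constant factor, as they do for a short-dated at-the-money call. For the hindsight option, jumps instead change the order of growth of the price. Write $H(q)$ for the super-replication price when the quadratic variation of log returns is at most $q^2$. We prove the following.

1) For one stock, $H(q)\le 1+q/2+q^2/4$ if $q\le4$, and $H(q)\le 1+3q/2+q\ln(q/4)$ if $q\ge4$. The bound is exact to first order as $q\to0$.

2) For a fixed number $d$ of stocks, with variation summed across stocks,
$$H(q)\sim(d+1)\left(\frac{q\ln q}{\sqrt{2\pi d}}\right)^d\qquad(q\to\infty).$$
We also find the constant for every other norm. A long-only strategy attains it, and neither leverage nor short sales can improve it.

3) If single-period returns are also capped at $J\le q$, then $\ln J$ replaces $\ln q$ in this formula as $J\to\infty$.

4) Without knowing $q$, a trader with finite capital can guarantee the fraction $1/[(q\ln q)^d\psi(q)]$ of the option's payoff, for a nondecreasing $\psi$, if and only if $\int^\infty dq/[q\ln q\,\psi(q)]$ converges.

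The intuition for the logarithm is as follows. A portfolio with weight $e^{-t}$ on the stock hardly responds to small price moves, but a jump slightly larger than $t$ makes the stock its main holding. The budget allows about $(q/t)^2$ such jumps, and they determine the best value of $t$ to within $t/q$. The seller must therefore fund about $\int_1^q(q/t)\,dt=q\ln q$ different portfolios.

### 1.1. Relationship to universal portfolios

The quantity $\ln H(q)$ is a minimax regret for the problem of Cover (1991). With $N$ periods and unrestricted returns, the minimax regret is $(d/2)\ln N+O(1)$ (Cover and Ordentlich, 1996; Ordentlich and Cover, 1998). This gives no finite price as trading becomes more frequent. Jamshidian (1992) and Cuchiero et al. (2019) study continuous trading with continuous prices.

The closest regret bound is that of Hazan and Kale (2015). It is logarithmic in the variation of returns, but requires gross returns to be bounded away from zero, and its constant depends on that bound. Tsai et al. (2023) obtain data-dependent bounds without this requirement, but theirs grow with $N$. Our result requires no separate bound on returns, is uniform in $N$, and determines the minimax regret up to $o(1)$. Hazan and Kale use centered arithmetic returns and give an efficient algorithm, so our result does not contain theirs.

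Our tools come from this literature and from universal coding. The upper bound uses Cover's mixtures, weighted by the square root of an information determinant as in Rissanen (1996) and Xie and Barron (2000). The lower bound estimates a sum of maximized likelihoods, following Shtarkov (1987). The difference here is that the market chooses which information to generate, subject to a budget. The resulting weights resemble those of Robbins (1970), which Agrawal and Ramdas (2026) use for almost-sure regret bounds on bounded data.

### 1.2. Relationship to robust option pricing

Ordentlich and Cover (1998) found the Black–Scholes price of the hindsight option. Garivaltis (2019) extended it to intermediate dates and levered portfolios. Gofer and Mansour (2011) apply regret bounds to other exotic options, and Abernethy et al. (2012) recover Black–Scholes prices from an adversarial model with vanishing jumps. Table 1 places our results beside the known prices.

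**Table 1.** The price of the hindsight option with one stock.

| Source | Price paths | Price |
|---|---|---|
| Ordentlich–Cover (1998) | $N$ periods, unrestricted | of order $\sqrt N$ |
| Ordentlich–Cover (1998) | geometric Brownian motion, total variance $q^2$ | $1+q/\sqrt{2\pi}$ |
| Proposition 1 | variation at most $q^2$, fixed cap on jumps | $1+O(q)$ |
| Proposition 3 | variation at most $q^2$ | $\sim\sqrt{2/\pi}\,q\ln q$ |

Our worst-case paths build on a device from Proposition 10 of DeMarzo et al. (2016): a drift that compensates for jump risk uses no quadratic variation. We combine it with jump sizes that depend on how long the market has waited.

## 2. Rebalanced portfolios and price bounds

### 2.1. The trading model

Asset $0$ is a bond with zero interest, and assets $1,\dots,d$ are stocks. A price path is a finite sequence $r=(r_1,\dots,r_N)$ of log return vectors in $\mathbb R^d$. Every return vector is given an additional coordinate $r_{n,0}=0$ for the bond.

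Fix a norm on $\mathbb R^d$, taken to be the absolute value when $d=1$, and define
$$q(r)=\Big(\sum_n\|r_n\|^2\Big)^{1/2},\qquad \Phi(q,J)=\{r:\ q(r)\le q,\ \max_n\|r_n\|\le J\}.$$
The cap $J$ is redundant when $J\ge q$. For $d=1$, $\Phi(q,q)$ is the set of paths used by DeMarzo et al.

A trading strategy holds $\theta_{n,i}\in\mathbb R$ dollars of stock $i$ in period $n$, as a function of earlier returns. Its wealth satisfies
$$G_n=G_{n-1}+\sum_i\theta_{n,i}(e^{r_{n,i}}-1).$$
A portfolio is a probability vector $w=(w_0,\dots,w_d)$. The value of a dollar rebalanced to $w$, and the payoff of the hindsight option, are
$$W_N(w)=\prod_{n=1}^N\sum_{i=0}^dw_ie^{r_{n,i}},\qquad W_N^*=\max_wW_N(w).$$

For each $N$, take the infimum of the initial capitals from which some strategy achieves $G_N\ge W_N^*$ on all $N$-period paths in $\Phi(q,J)$. Let $H(q,J)$ be the supremum of these costs over $N$, and let $H(q)=H(q,q)$.

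Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$ and the norm. For a return vector $\rho$, put $\operatorname{osc}\rho=\max_{0\le i\le d}\rho_i-\min_{0\le i\le d}\rho_i$. We fix $C_0\ge1$ such that $\operatorname{osc}\rho\le C_0\|\rho\|$.

### 2.2. A closed-form bound for one stock

With one stock, the hindsight option is a bond plus a continuum of at-the-money calls, each in its own numeraire. Hedging these calls separately gives our first bound. Let $\ell(x)=x$ for $x\le1$ and $\ell(x)=1+\ln x$ for $x\ge1$.

**Proposition 1.** *Let $d=1$. For all $q,J>0$,*
$$H(q,J)\le1+\frac q2+q\,\ell(J/4).\tag{1}$$
*Moreover, $H(q)\ge1+\tanh(q/2)$.*

**Proof.** Write the stock's weight as $w=\sigma(x)=1/(1+e^{-x})$, and regard $W_n$ as a function of $x$. Put
$$g_n(x)=\sigma(x+r_n)-\sigma(x),\qquad X_n=g_1+\dots+g_n.$$
Differentiation gives $W_N'=W_NX_N$. Since $\ln W_N$ is concave in $w$, the function $W_N$ is unimodal. Also $W_N(-\infty)=1$. Hence
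$$W_N^*=1+\int_{-\infty}^\infty W_N(x)\,X_N(x)^+\,dx.\tag{2}$$

Let $\chi(x)=\sup_{0<|\rho|\le J}|\sigma(x+\rho)-\sigma(x)|/|\rho|$. Fix $x$ and put $c=q\chi(x)$, so that $\sum g_n^2\le c^2$. We use the standard quadratic bound on a call (cf. Lo, 1987). Since $X_N^2=\sum g_n^2+2\sum X_{n-1}g_n$,
$$X_N^+\le\frac{(X_N+c)^2}{4c}\le\frac c2+\sum_nh_ng_n,\qquad h_n=\frac12+\frac{X_{n-1}}{2c}.$$
The process $Y_n=W_n\,(c/2+\sum_{k\le n}h_kg_k)$ satisfies
$$Y_n-Y_{n-1}=\big[wY_{n-1}+w(1-w)h_nW_{n-1}\big](e^{r_n}-1).$$
It is therefore the wealth of a strategy that costs $c/2$ and pays at least $W_NX_N^+$.

We next bound $\int\chi$. For $0<\lambda<1/4$, the set $\{\sigma'>\lambda\}$ is an interval. If $\chi(x)>\lambda$, then $\sigma'$ has average above $\lambda$ on some interval with endpoint $x$ and length at most $J$. That interval meets $\{\sigma'>\lambda\}$, and its length is below $1/\lambda$ because $\int\sigma'=1$. Thus
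$$|\{\chi>\lambda\}|\le|\{\sigma'>\lambda\}|+2\min\{J,1/\lambda\}.$$
Since $\chi\le1/4$, integrating over $\lambda$ gives $\int\chi\le1+2\ell(J/4)$.

On each path $W_n$ and $h_n$ are bounded in $x$, so the positions above are integrable in $x$. By (2), their integral together with one bond super-replicates the option. The cost is $1+(q/2)\int\chi$, which proves (1).

For the lower bound, use $W_1^*=\max\{1,e^{r_1}\}$ in the one-period martingale model with $r_1=\pm q$. □

### 2.3. Mixture strategies

A finite measure $\nu$ on portfolios defines the long-only strategy $G_n=\int W_n\,d\nu$. Its cost is the total mass of $\nu$. To choose $\nu$, we need to know how quickly wealth falls as the weights move away from the optimum.

A *ranking* is an ordering $I=(i_0,\dots,i_d)$ of all the assets. Once $I$ is fixed, the subscript $(j)$ refers to asset $i_j$. For $t\in[0,\infty]^d$, let $w(I,t)$ be the portfolio with
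$$w_{(j)}/w_{(0)}=e^{-t_j},\qquad j=1,\dots,d,$$
and set $t_0=0$. Every portfolio has this form for some $I$ and some $t_1\le\dots\le t_d$.

After a return $\rho$, and before rebalancing, the weight of asset $i_j$ and its change are
$$p_j(\rho)=\frac{w_{(j)}e^{\rho_{(j)}}}{\sum_iw_ie^{\rho_i}},\qquad g_j(\rho)=p_j(\rho)-w_{(j)}.$$
Clearly $|g_j|\le1$. Differentiating $p_j(\alpha\rho)$ with respect to $\alpha$ also gives
$$|g_j(\rho)|\le\operatorname{osc}\rho\int_0^1p_j(\alpha\rho)\,d\alpha.\tag{3}$$

Let $w^*=w(I,t^*)$ be a best portfolio for a given path, with $t_1^*\le\dots\le t_d^*$, and compute $g=(g_1,\dots,g_d)$ at $w^*$. For $v\in[-1,\infty)^d$, multiply $w^*_{(j)}$ by $1+v_j$ for each $j\ge1$ and renormalize. The resulting portfolio $w^v$ satisfies
$$\frac{W_N(w^v)}{W_N^*}=\prod_n(1+\xi_n),\qquad \xi_n=\frac{v\cdot g(r_n)}{1+\sum_{j\ge1}v_jw^*_{(j)}},\qquad\sum_n\xi_n=0.\tag{4}$$
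The last equality holds because $v=0$ is an interior maximum, so that $\sum_ng(r_n)=0$.

**Proposition 2.** *For each $J\ge2$ there is a measure $\nu_J$ of mass $O((\ln J)^d)$ such that, for every $q\ge1$ and every path in $\Phi(q,J)$,*
$$q^d\int W_N\,d\nu_J\ge W_N^*.$$

**Proof.** Put $T=C_0J$ and
$$\omega(t)=\frac{e^{-(t-T)^+}}{1+\min\{t,T\}},\qquad\Lambda(t)=\int_t^\infty\omega(u)\,du.$$
Then $\omega(t)\le1/(1+t)$, $\omega(t+u)\ge e^{-u}\omega(t)$ for $u\ge0$, and $\Lambda(0)\le1+\ln(1+T)$.

We first show that, at any portfolio $w(I,t)$,
$$|g_j(\rho)|\le2\,\omega(t_j)\operatorname{osc}\rho\qquad\text{whenever }\|\rho\|\le J.\tag{5}$$
Write $x=\operatorname{osc}\rho$, and assume $0<x\le T$. Since $p_j(\alpha\rho)\le\min\{1,e^{\alpha x-t_j}\}$, inequality (3) gives
$$|g_j|\le\min\{1,\ x,\ e^{-t_j}(e^x-1)\}.$$
If $x>t_j$, then $|g_j|/x\le2/(1+x)\le2\omega(t_j)$. Otherwise $x\le u=\min\{t_j,T\}$, and $|g_j|/x\le e^{u-t_j}(1-e^{-u})/u\le2\omega(t_j)$. This proves (5).

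Let $c_0=1/[4d(d+1)C_0]$. For each ranking, map $y\in[-c_0,\Lambda(0)]^d$ to $w(I,t)$, where $t_j=\Lambda^{-1}(y_j^+)$ and $\Lambda^{-1}(0)=\infty$. Let $\nu_J$ be $2c_0^{-d}$ times the sum of the images of Lebesgue measure under these maps. Its mass is $O((\ln J)^d)$.

Given a path with best portfolio $w(I,t^*)$, consider the box
$$\Lambda(t_j^*)-c_0/q\le y_j\le\Lambda(t_j^*),\qquad j=1,\dots,d.\tag{6}$$
A point of this box corresponds to $w^v$ with $v_j=e^{t_j^*-t_j}-1\in[-1,0]$, where we take $v_j=0$ if $t_j^*=\infty$. The lower bound on $\omega(t+u)$ implies
$$|v_j|\,\omega(t_j^*)\le\Lambda(t_j^*)-\Lambda(t_j)\le c_0/q.$$
The denominator of $\xi_n$ is at least $w^*_{(0)}\ge1/(d+1)$, so (5) gives $|\xi_n|\le\|r_n\|/(2q)$. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, equation (4) yields
$$W_N(w^v)\ge e^{-1/4}W_N^*\ge W_N^*/2.$$
The box has volume $(c_0/q)^d$, and the result follows. □

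### 2.4. Comparison with Black–Scholes and Cover's strategy

For one stock and $q=20\%$, Proposition 1 places the price between $1.099$ and $1.11$. The Black–Scholes price is about $1.080$.

The choice of mixture matters when $q$ is large. Take one upward jump of size $q-1$, put $D=e^{(q-1)/2}$, and then let the log price fall by $D$ in many equal steps. The steps use vanishing variation. In the limit, weight $w$ on the stock earns
$$(1-w+wD^2)e^{-wD}.$$
The best portfolio earns at least $D/e$. A dollar earns only $O(D^{1/2})$ in Cover's uniform mixture, in the Dirichlet$(\frac12,\frac12)$ mixture, or in either asset alone. Any nonnegative combination of these strategies therefore needs capital of order at least $e^{q/4}$. The mixture in Proposition 2 needs $O(q\ln q)$.

## 3. The optimal bound for large budgets

### 3.1. The asymptotic price

The constant in the price depends on how much variation it takes for an asset to overtake all those ranked above it. For a ranking $I$ and $j\ge1$, define
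$$\gamma_j(I)=\min\{\|\rho\|:\ \rho_{(j)}-\rho_{(i)}\ge1\text{ for all }i<j\},\qquad \kappa=\frac1{d!}\sum_I\prod_{j=1}^d\frac1{\gamma_j(I)}.$$
Each minimum is attained and is positive.

**Proposition 3.** *Fix $d$ and the norm. As $J\to\infty$, uniformly in $q\ge J$,*
$$H(q,J)=\kappa\left(\frac{q\ln J}{\sqrt{2\pi d}}\right)^d\left(1+O\Big(\frac{\ln\ln J}{\ln J}\Big)\right).\tag{7}$$
*The upper bound is achieved by a long-only mixture that does not depend on $N$.*

For the Euclidean norm, $\gamma_j^2$ takes one of three values:

- It is $1$ if the bond is ranked above $i_j$.
- It is $j$ if $i_j$ is the bond.
- It is $\min_\beta[\beta^2+j(1-\beta)^2]=j/(j+1)$ if the bond is ranked below $i_j$.

The product telescopes to $1$ for every ranking, so $\kappa=d+1$. Setting $J=q$ gives the formula in the Introduction. The minimax regret is then
$$\ln H(q)=d\ln q+d\ln\ln q+\ln(d+1)-\frac d2\ln(2\pi d)+o(1).$$
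For the maximum norm, the three values of $\gamma_j$ are $1$, $1$ and $1/2$, which gives $\kappa=2^d$.

We prove the upper bound in Section 3.2 and the lower bound in Section 3.3. Both proofs use the measures
$$\mu_I(dt)=\prod_{j=1}^d\frac{dt_j}{\sqrt{2\pi d}\;\gamma_j(I)\,t_j}.$$
Let $\delta>0$ be sufficiently small, depending on $d$ and the norm. Call $t\in(0,\infty)^d$ *separated* if
$$t_1\ge\delta^{-2}\qquad\text{and}\qquad t_{j-1}\le\delta t_j\quad(j=2,\dots,d).$$
Passing to the coordinates $\ln t_j$ shows that, for $x\ge\delta^{-(d+1)}$,
$$\sum_I\mu_I\{t\text{ separated},\ t_d\le x\}=\kappa\left(\frac{\ln x-(d+1)\ln(1/\delta)}{\sqrt{2\pi d}}\right)^d.\tag{8}$$

### 3.2. The super-replicating portfolio

At a separated portfolio, one return can move at most one weight by an amount that is significant relative to the variation it uses. The $d$ weights must therefore share the budget.

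**Proposition 4.** *If $t$ is separated, then at $w(I,t)$, for every return vector $\rho$,*
$$\sum_{j=1}^d\gamma_j^2\,t_j^2\,g_j(\rho)^2\le(1+O(\delta))\|\rho\|^2.$$

**Proof.** Call $j$ active if $\|\rho\|\ge(1-2\delta)\gamma_jt_j$.

If $j$ is not active, the definition of $\gamma_j$ provides some $i<j$ with $\rho_{(j)}-\rho_{(i)}<(1-2\delta)t_j$. For all $\alpha\in[0,1]$ we then have
$$p_j(\alpha\rho)\le\exp\{t_i-t_j+(1-2\delta)t_j\}\le e^{-\delta t_j}.$$
By (3) and $t_j\ge\delta^{-2}$,
$$t_j|g_j|\le C_0\delta^{-2}e^{-1/\delta}\|\rho\|=O(\delta)\|\rho\|.$$

If there are active indices, let $k$ be the largest. Then $\gamma_kt_k|g_k|\le\|\rho\|/(1-2\delta)$. For $j<k$ we have $t_j|g_j|\le\delta t_k=O(\delta)\|\rho\|$. Summing the squares proves the claim. □

**Proof of the upper bound in Proposition 3.** Take $\delta=1/\ln J$. Restrict each $\mu_I$ to $1\le t_1\le\dots\le t_d\le J$, and map it to portfolios by $t\mapsto w(I,t)$. Let $\mu$ be $q^d$ times the sum of these images. Its mass is exactly $\kappa(q\ln J/\sqrt{2\pi d})^d$.

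Consider a path in $\Phi(q,J)$ with best portfolio $w(I,t^*)$.

*Case 1: $t^*$ is separated and $t_d^*\le\delta^2J$.* For $z\in\mathbb R^d$ with Euclidean length $|z|\le1/\delta$, put $v_j=\gamma_jt_j^*z_j/q$. Then $v_j=O(\delta)$, and so $\xi_n=O(\delta)$. Using $\ln(1+\xi)\ge\xi-(1+C\delta)\xi^2/2$ in (4), we obtain
$$W_N(w^v)\ge W_N^*\exp\Big\{-\frac{1+C\delta}{2}\sum_n\big(v\cdot g(r_n)\big)^2\Big\}=W_N^*\,e^{-z^\top Az/2}.$$
Here $A$ is positive semidefinite and does not depend on $z$. By Proposition 4, $\operatorname{tr}A\le1+O(\delta)$.

Let $B=A+\delta\,\mathrm{Id}$. The arithmetic–geometric mean inequality gives $\det B\le(1+O(\delta))d^{-d}$. A centered normal vector with covariance $B^{-1}$ has mean squared length at most $d/\delta$, so its length exceeds $1/\delta$ with probability at most $d\delta$. Therefore
$$\int_{|z|\le1/\delta}e^{-z^\top Az/2}\,dz\ \ge\ (1-d\delta)\frac{(2\pi)^{d/2}}{\sqrt{\det B}}\ \ge\ (1-O(\delta))(2\pi d)^{d/2}.$$

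The portfolio $w^v$ has coordinates $t_j=t_j^*-\ln(1+v_j)$, which lie in the region used to define $\mu$. Under this change of variables,
$$q^d\mu_I(dt)=(1+O(\delta))(2\pi d)^{-d/2}\,dz.$$
Hence $\int W_N\,d\mu\ge(1-O(\delta))W_N^*$.

*Case 2: all other paths.* Now $t_1^*<\delta^{-2}$, or $t_d^*>\delta^2J$, or $t^*_{j-1}>\delta t_j^*$ for some $j\ge2$. By the formula for $\omega$, one of the numbers
$$\Lambda(0)-\Lambda(t_1^*),\qquad\Lambda(t_d^*),\qquad\Lambda(t_{j-1}^*)-\Lambda(t_j^*)$$
is then $O(\ln(1/\delta))$. At every point of the box (6), some coordinate is therefore within $C\ln(1/\delta)$ of another coordinate or of an endpoint of $[-c_0,\Lambda(0)]$.

Define $\nu_J'$ in the same way as $\nu_J$, using only such points. Its mass is $O((\ln J)^{d-1}\ln\ln J)$. The proof of Proposition 2 used only the box, so $q^d\int W_N\,d\nu'_J\ge W_N^*$.

The mixture $(1+C\delta)\mu+q^d\nu_J'$ covers both cases, and its cost is of the form (7). □

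### 3.3. Worst-case price paths

For the lower bound we construct martingale models that respect the budget on every path.

A *test* is a vector $a\in(0,\infty)^{d+1}$. To run it for a short period of length $\eta$, give each asset $i$ the gross return
$$\frac{a_i}{a_0}\quad\text{with probability }\eta a_0\ \text{ (a jump)},\qquad\frac{1-\eta a_i}{1-\eta a_0}\quad\text{otherwise}.$$
All prices are martingales. The probability of each outcome, multiplied by the gross return of portfolio $w$, equals $\eta\,w\cdot a$ for a jump and $1-\eta\,w\cdot a$ otherwise. We also allow a pause, written $a=0$, during which prices are constant.

A *design* selects a pause or one of finitely many tests at each time. Its choice depends only on the integer parts of the current time and of the earlier jump times. It makes a bounded number of jumps. Using the same information, it may declare the run *complete* after a jump and pause forever.

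For a complete run with jump times $s=(s_1,\dots,s_n)$, let $a(u)$ be the test in force just before time $u$, and put
$$f_w(s)=\prod_{l=1}^n\big(w\cdot a(s_l)\big)\,\exp\Big\{-\int_0^{s_n}w\cdot a(u)\,du\Big\}.$$
This is the density of the run when jumps arrive with intensity $w\cdot a$. We call that law $P_w$.

**Proposition 5.** *Fix a design, and let $b\ge0$ be a function of the integer parts of the jump times. Suppose that, for each integer horizon $U$ and all sufficiently small $\eta$ with $1/\eta$ an integer, initial capital $G_0$ suffices to obtain $G_N\ge bW_N^*$ on complete paths and $G_N\ge0$ on the others, where $N=U/\eta$. Then*
$$G_0\ge\int b\,\max_wf_w(s)\,ds,\tag{9}$$
*where the integral is over complete runs and is summed over the number of jumps.*

**Proof.** The discrete model is finite and its prices are martingales. Hence
$$G_0=E[G_N]\ge\sum_{\text{complete paths}}b\,\Pr(\text{path})\,W_N^*.$$
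A path with $n$ jumps corresponds to a cube of jump times with volume $\eta^n$. The sum is thus the integral of the step function equal to $\eta^{-n}b\Pr(\text{path})W_N^*$ on that cube.

For almost every complete run $s$ with $s_n<U$, and every $w$, the one-period formulas above give $\eta^{-n}\Pr(\text{path})W_N(w)\to f_w(s)$. Apply Fatou's lemma as $\eta\to0$, and then let $U\to\infty$. □

For a fixed design and horizon, periods without a jump have returns of order $\eta$. Their total quadratic variation vanishes with $\eta$. To respect a budget, it is therefore enough that the jumps stay strictly within it.

As an example, take one stock and run the test $(1,e^{-x})$ until $n$ jumps have occurred. The intensity $w\cdot a$ ranges over $[e^{-x},1]$, and the integral in (9) with $b=1$ equals
$$1+x\,\frac{n^ne^{-n}}{(n-1)!}\ \le\ 1+\frac{x\sqrt n}{\sqrt{2\pi}}.\tag{10}$$
This design does no better than Black–Scholes with the same variation. To gain the logarithm, a design must first find out which jump sizes are needed.

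**The two-stage design.** Let $m=\lceil1/\delta\rceil$. Fix an integer $M\ge m$ and a budget function $Q$ with $Q(k)\ge k/\delta$ for $m\le k\le M$.

*Stage one.* Each asset $i=0,\dots,d$ receives its own block of time, divided into rounds $k=m,\dots,M$. Round $k$ lasts $\lceil e^k\rceil$ units. It uses the test with $a_i=1$ and all other entries equal to $e^{-2k}$. After the first jump, pause until the block ends, and let $k_i$ be the round of that jump. If some block has no jump, or two of the $k_i$ coincide, stop without completing the run.

*Stage two.* Let $I$ rank the assets by increasing $k_i$. Put $k^*=\max_ik_i$ and $Q=Q(k^*)$. For $j=1,\dots,d$, let $\rho^j$ be $(1+5\delta)k_{(j)}$ times a fixed minimizer in the definition of $\gamma_j(I)$. Define
$$a_i^j=\exp\{\rho^j_i-\rho^j_{(j)}\},\qquad n_j=\left\lfloor\frac{(1-2\delta)Q^2}{d\,\|\rho^j\|^2}\right\rfloor.$$
Run the tests $a^1,\dots,a^d$ in turn, with $a^j$ running until it has made $n_j$ jumps. The run is then complete.

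A jump of $a^j$ has log return $\rho^j$, and every jump in either stage has norm at most $CM$. The jumps of stage one use variation at most $CM^2$. If stage two is reached, they use at most $C(k^*)^2\le\delta Q^2$, so all jumps together use at most $(1-\delta)Q^2$.

**Proposition 6.** *For the two-stage design, let $b=b(k^*)\ge0$, and put $\beta(x)=\min_{m\le k\le2x}b(k)Q(k)^d$. Then*
$$\int b\,\max_wf_w(s)\,ds\ \ge\ (1-O(\delta))\sum_I\int_{\{t\text{ separated},\ t_d\le M/2\}}\beta(t_d)\,\mu_I(dt).\tag{11}$$

**Proof.** Consider only separated $t$ with $t_d\le M/2$. Say that $(I,t)$ *matches* an outcome of stage one if every block has a jump and
$$|k_{(j)}-t_j|\le2/\delta,\qquad j=0,\dots,d.$$
A match implies $|k_{(j)}-t_j|\le2\delta t_j$ for $j\ge1$. It also implies that stage two is reached with ranking $I$, and that $k^*\le2t_d$.

*Step 1: a match is likely.* Let $w=w(I,t)$ and $L_i=\ln(1/w_i)$. Then $0\le L_{(j)}-t_j\le1$. Under $P_w$, the intensity in round $k$ of block $i$ lies between $e^{-L_i}$ and $e^{-L_i}+e^{-2k}$. Thus
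$$P_w(k_i<L_i-m)\le\sum_{m\le k<L_i-m}2e^k(e^{-L_i}+e^{-2k})=O(e^{-m}).$$
Also $\lceil L_i\rceil+m\le M$, and the probability of no jump through that round is at most $\exp(-e^m)$. Since $m+2\le2/\delta$, a match has $P_w$-probability $1-O(\delta)$.

*Step 2: each test measures one weight.* Fix an outcome of stage one that leads to stage two, with ranking $I$. The matching vectors $t$ form a convex set. On this set define $\lambda_j(t)=w(I,t)\cdot a^j$, and note that $a^j_{(j)}=1$. For $i<j$,
$$w_{(i)}a^j_{(i)}/w_{(j)}\le\exp\{t_j-(1+5\delta)k_{(j)}\}\le e^{-\delta t_j}.$$
For $i>j$, since $t_i\ge t_j/\delta$,
$$w_{(i)}a^j_{(i)}/w_{(j)}\le\exp\{Ct_j-t_i\}\le e^{-\delta t_j}.$$
Both bounds are at most $\delta$. Consequently, for $1\le i,j\le d$,
$$-\frac{\partial\ln\lambda_j}{\partial t_i}=\frac{w_{(i)}a^j_{(i)}}{\lambda_j}-w_{(i)}=\mathbf 1_{\{i=j\}}+O(\delta).$$
By convexity of the matching set, the map $t\mapsto(-\ln\lambda_j)_j$ is one-to-one there. Its Jacobian is $1+O(\delta)$.

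*Step 3: integration.* Let $\tau_j$ be the total time spent on test $a^j$. The density factors as
$$f_w=f^1_w\prod_j\lambda_j^{n_j}e^{-\lambda_j\tau_j},$$
where $f_w^1$ is the density of stage one. Integrating out the intermediate jump times of stage two leaves the volume element $\prod_j\tau_j^{n_j-1}d\tau_j/(n_j-1)!$.

Keep only those $\tau$ for which $\tau_j=n_j/\lambda_j(t)$ for some matching $t$, and bound the maximum over $w$ from below by its value at $w(I,t)$. By Step 2, the integral of $\max_wf_w$ over stage two is at least
$$(1-O(\delta))\int_{\text{matching }t}f^1_{w(I,t)}\prod_j\frac{n_j^{n_j}e^{-n_j}}{(n_j-1)!}\;dt.$$
On the matching set, $n_j\ge1/\delta$ and $n_j=(1+O(\delta))Q^2/(d\gamma_j^2t_j^2)$. By Stirling's formula, the $j$th factor is $(1+O(\delta))\sqrt{n_j/2\pi}$. The last display is therefore at least
$$(1-O(\delta))\,Q^d\int_{\text{matching }t}f^1_{w(I,t)}\,\mu_I(dt).$$
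Multiply by $b(k^*)$, and use $b(k^*)Q^d\ge\beta(t_d)$. Then integrate over the outcomes of stage one and exchange the order of integration. The inner integral is the probability of a match, so Step 1 gives (11). □

**Proof of the lower bound in Proposition 3.** Take $\delta=1/\ln J$, $M=\lfloor\delta J\rfloor$, $Q\equiv q$ and $b\equiv1$. For large $J$, every jump has norm below $J$, and the jumps use variation at most $(1-\delta)q^2$ on every run. Thus, for each horizon and all small $\eta$, every path lies in $\Phi(q,J)$.

Proposition 5 then applies to any $G_0>H(q,J)$. Combining it with (11) and (8),
$$H(q,J)\ge(1-O(\delta))\,\kappa\,q^d\left(\frac{\ln(M/2)-(d+1)\ln(1/\delta)}{\sqrt{2\pi d}}\right)^d.$$
The numerator is $\ln J-O(\ln\ln J)$, which completes the proof of (7). □

### 3.4. An unknown budget

The simple gradient strategy of DeMarzo et al. needs no forecast of quadratic variation, whereas their optimal strategy does. For the hindsight option we can determine the value of that forecast up to a constant factor. Write $\bar q=\max\{e,q(r)\}$.

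**Proposition 7.** *Let $\psi:[e,\infty)\to(0,\infty)$ be nondecreasing. There is a strategy with finite initial capital that satisfies*
$$G_N\ge\frac{W_N^*}{(\bar q\ln\bar q)^d\,\psi(\bar q)}\quad\text{for every $N$ and every path}\tag{12}$$
*if and only if*
$$\int_e^\infty\frac{dq}{q\,\ln q\;\psi(q)}<\infty.\tag{13}$$

**Proof.** Put $J_k=\exp(2^k)$. By monotonicity, (13) is equivalent to $\sum_k1/\psi(J_k)<\infty$. In that case Proposition 2 shows that the mixture
$$\sum_{k\ge0}\frac{\nu_{J_{k+1}}}{(\ln J_k)^d\,\psi(J_k)}$$
has finite mass. If $J_k\le\bar q\le J_{k+1}$, the path lies in $\Phi(\bar q,J_{k+1})$, and the $k$th term alone achieves (12).

Conversely, suppose (12) holds. Fix $\delta$ small enough that the factor $1-O(\delta)$ in (11) is at least $1/2$. Use the two-stage design with
$$Q(k)=k/\delta,\qquad b=\frac1{(Q\ln Q)^d\,\psi(Q)}.$$
For small $\eta$, complete paths have $\bar q\le Q$, and $G_N>0$ on all paths. Proposition 5 therefore applies. Moreover,
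$$\beta(x)\ge\frac1{(\ln(2x/\delta))^d\,\psi(2x/\delta)}.$$
By (8), the density of $t_d$ on the separated set is at least a positive multiple of $(\ln x)^{d-1}/x$ for large $x$. Hence (11) gives constants $c,x_0>0$, independent of $M$, such that
$$G_0\ge c\int_{x_0}^{M/2}\frac{dx}{x\,\ln(2x/\delta)\,\psi(2x/\delta)}.$$
Letting $M\to\infty$ proves (13). □

In particular, a single strategy can guarantee regret at most
$$d\ln q+d\ln\ln q+(1+\varepsilon)\ln\ln\ln q+O(1)$$
for all large budgets $q$ when $\varepsilon>0$, but not when $\varepsilon=0$.

## 4. Concluding remarks

A bound on the quadratic variation of log returns gives the hindsight option a finite price, however often trade occurs. For large budgets, that price is determined by portfolios with very unequal weights and by the jumps that reverse their ranking.

*Limits on jump size.* By (7), capping jumps at $q^\alpha$, with $0<\alpha<1$, multiplies the price asymptotically by $\alpha^d$. A fixed cap removes the logarithm altogether, by Proposition 2. The error bound in (7) decays slowly, so for one stock and ordinary maturities Proposition 1 is the more useful estimate.

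*The definition of variance.* The use of log returns is essential. Take $n=1$ in (10). The single downward jump has squared arithmetic return below $1$, while the lower bound $1+x/e$ grows without limit in $x$. Thus any budget above $1$ on the sum of squared arithmetic returns leaves the super-replication price infinite.

*Future research.* We have not determined $H(q)$ exactly at finite $q$, and our asymptotics hold $d$ fixed. A separate budget for each stock gives the same order $(q\ln q)^d$, since that set of paths lies between two of the sets studied here. We have not computed its leading constant.
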